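# A Short Proof of Privacy Amplification via User Sampling and Wireless Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the central differential privacy (DP) bound of Seif, Chang and Tandon for federated learning over a Gaussian multiple access channel with independent, non-uniform user sampling. This is the bound behind their $\mathcal{O}(1/K^{3/4})$ leakage for $K$ users. We give a short proof with slightly better constants. Its one idea is to draw the participants in two stages, which reduces the problem to a uniform sample of fixed size with a fixed noise variance. The proof allows arbitrary sampling probabilities and an arbitrary change to one user's data. It requires that the users share a noise level, and that the user whose data changes keeps following the protocol. We show that the original bound is false if either condition is dropped.

## I. Introduction

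In federated learning (FL), a parameter server (PS) trains a model from gradients computed by $K$ users. Two effects can make these gradients more private. A wireless channel adds up the users' signals, so the noise of each user protects all the others [2]. Random sampling leaves an observer unsure whether a given user contributed at all [3], [4]. Seif, Chang and Tandon [1] combined the two. Their main theorem bounds the central leakage for arbitrary sampling probabilities and yields the rate $\mathcal{O}(1/K^{3/4})$.

The difficulty is that the total noise depends on the random set of participants. The argument in [1, Appendix B] first conditions on the number of participants being close to its mean, and then on the decision of one user. It then expands over all participant sets and compares each set with the same set minus that user. This is the only argument for the bound that we know of, and it has two gaps. After the first conditioning, the users' decisions are no longer independent. Also, the two Gaussians being compared have different variances, so the guarantee of the Gaussian mechanism does not apply to them.

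Several other works deal with the number of participants. Hasırcıoğlu and Gündüz [5] hide it by rescaling the transmissions. Talwar et al. [6] study sampled aggregation with noise added by the users, and note that sampling at a common rate is a mixture of fixed-size samplings. Ganesh [7] analyzes truncated batches, in which one record displaces another. Feldman, McMillan and Talwar [8] point out that the usual amplification analysis does not apply when the count is visible, and they mask the count with dummy messages. To our knowledge, none of these works derives the bound of [1].

We therefore ask: *is there a short and complete proof of this bound for the unmodified scheme?*

| | Argument of [1] | This paper |
|---|---|---|
| Conditions on | a range for the count, one user's decision, the participant set | a pool of users and the exact count |
| Compares a set with | the set minus one user | the set with one user exchanged |
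| Sampling factor | $\max_j p_j/(1-\delta')$ | $\max_j p_j$ |
| Output covered | received signal | received signal and count |

**Table I:** The two arguments compared.

**Main Contributions:** We prove the bound by a reduction to fixed-size sampling (Theorem 1). Appendix B contains the entire proof, which imports only the Gaussian mechanism and Hoeffding's inequality. The fixed-size step is known [4], [9], and we reprove it in a few lines. Two-stage sampling is also a standard device. Our contribution is to combine them so that the constants of [1] come out.

The statement in [1] also allows unequal noise levels, and its proof compares against a user who falls silent. We show that the bound is false in each of these settings (Theorem 2), so no proof can include them. For completeness, we also derive the bound in these settings from the comparison that [1] assumes (Proposition 1).

*Notations:* We write $[K]=\{1,\dots,K\}$. Logarithms are natural, and $\Phi$ is the standard normal distribution function.

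## II. System Model

*Wireless FL with User Sampling:* We consider one iteration of the scheme in [1] and omit the iteration index. User $j$ holds a gradient $\mathbf g_j\in\mathbb R^d$ with $\|\mathbf g_j\|_2\le L$. It participates with probability $p_j$, independently of the other users and of the data. Let $\mathcal K$ be the set of participants and $R=|\mathcal K|$. After channel inversion, the PS receives

$$
Y=\sum_{j\in\mathcal K}(\mathbf g_j+\mathbf n_j)+\mathbf z,\qquad \mathbf n_j\sim\mathcal N(0,\sigma_j^2\mathbf I_d),\quad \mathbf z\sim\mathcal N(0,N_0\mathbf I_d),
$$

where all noises are independent. We treat the gradients as fixed. Random minibatches are handled by conditioning on them and averaging the final inequality.

*Privacy Definitions:* Datasets $D,D'$ are *neighbors* if they differ only in the data of one user $k$. That data may be replaced, or removed in part or in full. User $k$ still follows the protocol under $D'$, with some gradient $\mathbf g_k'$ of norm at most $L$, for example zero. We write $\Pr$ and $\Pr'$ for probabilities under $D$ and $D'$.

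**Definition 1** (Central DP). An output $W$ is $(\epsilon_c,\delta_c)$-DP if $\Pr(W\in\mathcal S)\le e^{\epsilon_c}\Pr'(W\in\mathcal S)+\delta_c$ for all neighbors $D,D'$ and all measurable $\mathcal S$.

*Parameters:* Let $p=\max_jp_j$, $\mu=\sum_jp_j$ and $\sigma=\min_j\sigma_j$. For $\delta_\ell\in(0,1)$ and $\delta'\in(2e^{-2\mu^2/K},1)$, set

$$
c=\frac{2L}{\sigma}\sqrt{2\log\frac{1.25}{\delta_\ell}},\qquad \beta=\sqrt{\frac{\log(2/\delta')}{2K}},\qquad m=\mu-\beta K .
$$

The lower bound on $\delta'$ says exactly that $m>0$.

*Local Mechanism:* As in [1], we use the guarantee of the Gaussian mechanism.

> **(G)** Let $r\ge m$ be an integer. If $Q,Q'$ are Gaussian laws with covariance $r\sigma^2\mathbf I_d$ and means at most $2L$ apart, then $Q(\mathcal S)\le e^{c/\sqrt r}Q'(\mathcal S)+\delta_\ell$ for all measurable $\mathcal S$.

Property (G) is automatic when $c\le\sqrt m$. For any $c$, it follows from the premise of [1] that the local Gaussian mechanism satisfies $(c,\delta_\ell)$ local differential privacy (LDP). Appendix A gives both facts.

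## III. Main Results & Discussions

### A. Privacy Analysis

In this notation, Theorem 1 of [1] asserts the privacy parameters

$$
\epsilon_c=\log\left[1+\frac{p}{1-\delta'}\left(e^{c/\sqrt m}-1\right)\right],\qquad \delta_c=\delta'+\frac{p\,\delta_\ell}{1-\delta'}. \tag{1}
$$

We obtain them without the factors $1/(1-\delta')$.

**Theorem 1** (Non-uniform sampling). *Suppose that $\sigma_j=\sigma$ for all $j$ and that (G) holds. For arbitrary $p_1,\dots,p_K$ and any $\delta'\in(2e^{-2\mu^2/K},1)$, the pair $(Y,R)$ is $(\epsilon_c,\delta_c)$-DP with*

$$
\epsilon_c=\log\left[1+p\left(e^{c/\sqrt{\mu-\beta K}}-1\right)\right],\qquad \delta_c=\delta'+p\,\delta_\ell . \tag{2}
$$

*In particular, $Y$ satisfies (1).*

Appendix B contains the proof. We first draw a pool $\mathcal T$ that contains user $j$ with probability $p_j/p$, and then sample the pool at the common rate $p$. Given $\mathcal T$ and $R$, the participants form a uniform $R$-subset of $\mathcal T$, and the noise variance is constant. The Gaussian leakage $c/\sqrt R$ is therefore reduced by the sampling fraction $R/|\mathcal T|$, which is typically close to $p$.

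Since $R$ is part of the output, the theorem covers both gradient estimates of [1], including the one that divides by $R$. The common noise level may vary between iterations. Taking its minimum over iterations, as [1] does, only increases $c$.

**Corollary 1** (Uniform sampling). *Let $b=\sqrt{\frac12\log(2/\delta')}$ and $K\ge\max(4b^2,c^4/b^2)$. With a common noise level and $p_j=2b/\sqrt K$ for all $j$, we have $\epsilon_c\le 4c\sqrt b\,K^{-3/4}$.*

Indeed, here $m=b\sqrt K\ge c^2$, so (G) holds. Applying $\log(1+x)\le x$, and $e^x-1\le2x$ on $[0,1]$, to (2) gives $\epsilon_c\le 2pc/\sqrt m$.

### B. Scope of the Bound

Let $Y_{-k}$ be the received signal when user $k$ transmits nothing, not even noise. The proof in [1] compares $Y$ with $Y_{-k}$, and it allows unequal $\sigma_j$. In high dimension, however, the received power reveals the total noise variance, and this defeats both extensions.

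**Theorem 2** (Counterexamples). *Even when $c=1$, so that every local mechanism is $(1,\delta_\ell)$-LDP, the parameters (1) can fail in each of the following settings:*

*(a) the noise levels are equal, and $Y$ is compared with $Y_{-k}$;*

*(b) the noise levels are unequal, and neighbors are as in Section II.*

The examples are given in Appendix C.

**Remark 1.** A common noise level costs the system designer nothing, and all the experiments in [1] use one. Since (1) involves only the smallest $\sigma_j$, every user can lower its noise to that level, which saves power and secures (2). If several levels must coexist, Theorem 1 can be applied to the group that shares the level of user $k$, with that group's $K$, $\mu$ and $p$. The other users only add an independent term to $Y$.

The proof of [1, Lemma 4] takes a comparison between $Y$ and $Y_{-k}$ as given. Whenever that comparison does hold, the usual subsampling argument [3], [4] finishes the proof at once. For a measurable $\mathcal S$, let $F(\mathcal A)$ be the probability that $Y\in\mathcal S$ when the participant set is $\mathcal A$.

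**Proposition 1** (Silent user, arbitrary noise levels). *Suppose that $F(\mathcal A)\le e^{c/\sqrt{|\mathcal A|}}F(\mathcal A\setminus\{k\})+\delta_\ell$ whenever $k\in\mathcal A$ and $|\mathcal A|\ge m$. Then $\Pr(Y\in\mathcal S)\le e^{\epsilon_c}\Pr(Y_{-k}\in\mathcal S)+\delta_c$ with the parameters (2).*

This is proved in Appendix D. Theorem 1 does not use it.

## IV. Conclusion & Future Directions

Non-uniform user sampling is a mixture of uniform fixed-size samplings. With a common noise level, the channel is an ordinary Gaussian mechanism on each of them. This gives the bound of [1] and its $\mathcal O(1/K^{3/4})$ rate. A remaining question is to find the correct leakage for unequal noise levels as a function of the dimension $d$.

## Appendix A: The Gaussian Mechanism

Let $a=\sqrt{2\log(1.25/\delta_\ell)}$, and let $Q,Q'$ be Gaussian laws with covariance $s^2\mathbf I_d$ and means at most $\Delta$ apart. If $\epsilon=a\Delta/s\le1$, then $Q(\mathcal S)\le e^\epsilon Q'(\mathcal S)+\delta_\ell$ for all $\mathcal S$. This is [10, Theorem A.1], with the boundary cases following by continuity. Taking $\Delta=2L$ and $s=\sigma\sqrt r$ gives (G) when $c\le\sqrt m$.

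The same formula is used for all $\epsilon$ in [1]. It fails for large $\epsilon$ [11], which is why we state (G) explicitly. To see that $(c,\delta_\ell)$-LDP implies (G), let the means be $\theta s$ apart. Under $Q$, the log-likelihood ratio is distributed as $\theta Z+\theta^2/2$ with $Z$ standard normal. Hence

$$
h(\theta):=\sup_{\mathcal S}\left[Q(\mathcal S)-e^{a\theta}Q'(\mathcal S)\right]=\mathbb E\left[\left(1-e^{-\theta(Z+\theta/2-a)}\right)_+\right],
$$

and the integrand is nondecreasing in $\theta$. If $\mathbf g\mapsto\mathbf g+\mathcal N(0,\sigma^2\mathbf I_d)$ is $(c,\delta_\ell)$-LDP on the ball of radius $L$, then $h(2L/\sigma)\le\delta_\ell$. Every pair in (G) has $\theta\le 2L/(\sigma\sqrt r)$, so $h(\theta)\le\delta_\ell$ and $a\theta\le c/\sqrt r$.

## Appendix B: Proof of Theorem 1

Fix neighbors that differ at user $k$, and an event $\mathcal E=\{(Y,R)\in\mathcal S\}$. Put each user $j$ in a pool $\mathcal T$ with probability $p_j/p$. Then let each member of the pool participate with probability $p$, with all choices independent. This gives $\mathcal K$ its correct law. Given $(\mathcal T,R)$, the set $\mathcal K$ is a uniform $R$-subset of $\mathcal T$. Define

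$$
P=\Pr(\mathcal E\mid\mathcal T,R),\quad P'={\Pr}'(\mathcal E\mid\mathcal T,R),\quad q=\Pr(k\in\mathcal K\mid\mathcal T,R),\quad \tilde R=2p|\mathcal T|-R .
$$

We use two lemmas, proved below.

**Lemma 1** (Fixed-size sampling). *If $R\ge m$, then $P-P'\le q\,(e^{c/\sqrt R}-1)P'+q\,\delta_\ell$.*

**Lemma 2** (Concentration). *Each of the events $R<m$ and $\tilde R<m$ has probability at most $\delta'/2$.*

When $R\ge m$ and $\tilde R\ge m$, we have

$$
q\left(e^{c/\sqrt R}-1\right)\overset{(a)}{\le}\frac{R}{|\mathcal T|}\sqrt{\frac mR}\left(e^{c/\sqrt m}-1\right)\overset{(b)}{\le}p\left(e^{c/\sqrt m}-1\right)=e^{\epsilon_c}-1 .
$$

Step (a) uses $q\le R/|\mathcal T|$ and the convexity bound $e^{tx}-1\le t(e^x-1)$ for $t\in[0,1]$. Step (b) uses $\sqrt{Rm}\le(R+\tilde R)/2=p|\mathcal T|$.

By the two lemmas, $P\le e^{\epsilon_c}P'+q\delta_\ell$ outside an event of probability at most $\delta'$. On that event we use $P\le1$. The law of $(\mathcal T,R)$ does not depend on the data, and $\mathbb E[q]=p_k\le p$. Averaging therefore gives

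$$
\Pr(\mathcal E)\le e^{\epsilon_c}{\Pr}'(\mathcal E)+p\,\delta_\ell+\delta'. \qquad\blacksquare
$$

*Proof of Lemma 1.* This is the standard exchange argument; see [9] and [4]. Condition on $(\mathcal T,R)$ and write $\epsilon=c/\sqrt R$. If $k\notin\mathcal T$, then $P=P'$, so assume $k\in\mathcal T$. Let $u$ and $u'$ be the probabilities of $\mathcal E$ given $k\in\mathcal K$, under $D$ and $D'$ respectively. Let $v$ be its probability given $k\notin\mathcal K$, which is the same under both datasets. If $q=1$, set $v=u'$. Then $P=qu+(1-q)v$ and $P'=qu'+(1-q)v$.

Given a participant set containing $k$, we can either replace $\mathbf g_k$ by $\mathbf g_k'$ or, if $q<1$, exchange $k$ for a uniform member of $\mathcal T\setminus\mathcal K$. By symmetry, the exchange produces a uniform $R$-subset of $\mathcal T\setminus\{k\}$. Each operation keeps the covariance of $Y$ and moves its mean by at most $2L$. Adding the channel noise preserves the inequality in (G), so averaging over the sets gives

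$$
u\le e^\epsilon w+\delta_\ell,\qquad w=\min(u',v).
$$

Since $w\le u'$ and $w\le P'$, we conclude that $P-P'=q(u-u')\le q(e^\epsilon-1)P'+q\delta_\ell$. $\square$

*Proof of Lemma 2.* Both $R$ and $\tilde R$ have mean $\mu$ and are sums of $K$ independent terms, one per user. It suffices to show, for $X\in\{R,\tilde R\}$ and $\lambda>0$, that

$$
\mathbb E\,e^{-\lambda(X-\mu)}\le e^{\lambda^2K/8}. \tag{3}
$$

Markov's inequality with $\lambda=4\beta$ then gives $\Pr(X<\mu-\beta K)\le e^{-2\beta^2K}=\delta'/2$.

Hoeffding's lemma [12] gives (3) whenever each term lies in an interval of length one. This covers $R$. The terms of $\tilde R$ lie in $\{0,2p-1,2p\}$, so it also covers $\tilde R$ when $p\le1/2$. When $p>1/2$, we have $\mathbb E\,e^{-\lambda\tilde R}\le\mathbb E\,e^{-\lambda R}$ instead. Indeed, given $\mathcal T$, both sides factor over the pool, and the factors satisfy

$$
(1-p)e^{-2\lambda p}+p\,e^{-\lambda(2p-1)}\le(1-p)+p\,e^{-\lambda}.
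$$

After multiplication by $e^{\lambda p}$, this reads $p\sinh(\lambda(1-p))\le(1-p)\sinh(\lambda p)$. It holds because $\sinh(x)/x$ is increasing for $x>0$. $\square$

## Appendix C: Proof of Theorem 2

Let $V=N_0+\sum_{j\in\mathcal K}\sigma_j^2$. As $d\to\infty$ with the other parameters fixed, the law of large numbers gives $\|Y\|_2^2/d-V\to0$ in probability. The parameters (1) do not depend on $d$. In both examples, we choose $L$ so that $c=1$.

*(a)* Take $K=10$, $\delta'=\delta_\ell=10^{-3}$, and $p_j=\sigma_j=1$, $\mathbf g_j=0$ for all $j$. Let $\mathcal S=\{\mathbf y:\|\mathbf y\|_2^2/d>N_0+K-\frac12\}$. Then $\Pr(Y\in\mathcal S)\to1$ and $\Pr(Y_{-k}\in\mathcal S)\to0$. Since $\delta_c<1$, the bound fails for large $d$.

*(b)* Take $\sigma_1^2=3/2$, and $\sigma_j=1$, $\mathbf g_j=0$ for $j\ge2$. Let $\mathbf g_1=(L,0,\dots,0)$ and $\mathbf g_1'=0$. Set all $p_j=p=K^{-1/4}$ and $\delta'=\delta_\ell=1/K$. Then $L=\Theta(1/\sqrt{\log K})$ and $m\sim K^{3/4}$, so this $\delta'$ is allowed for large $K$.

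User 1 participates exactly when $V-N_0\in\mathbb Z+\frac12$. Let $\mathcal S$ be the set of $\mathbf y$ such that $y_1>0$ and $\|\mathbf y\|_2^2/d-N_0$ is within $1/4$ of $\mathbb Z+\frac12$. Then

$$
\lim_{d\to\infty}{\Pr}'(Y\in\mathcal S)=\frac p2,\qquad \lim_{d\to\infty}\Pr(Y\in\mathcal S)\ge p\,\Phi\!\left(\frac{L}{\sqrt{K+1+N_0}}\right).
$$

These limits differ by $\Omega(K^{-3/4}/\sqrt{\log K})$. The parameters (1) would bound the difference by

$$
(e^{\epsilon_c}-1)\frac p2+\delta_c=\mathcal O\!\left(\frac{p^2}{\sqrt m}+\frac1K\right)=\mathcal O(K^{-7/8}).
$$

So the bound fails when $K$ is large and $d$ is large in terms of $K$. $\blacksquare$

## Appendix D: Proof of Proposition 1

The set $\mathcal B=\mathcal K\setminus\{k\}$ is independent of the decision of user $k$, and $\mathbb E F(\mathcal B)=\Pr(Y_{-k}\in\mathcal S)$. Since $|\mathcal B|+1\ge R$, Lemma 2 gives $\Pr(|\mathcal B|+1<m)\le\delta'/2$. Hence

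$$
\begin{aligned}
\Pr(Y\in\mathcal S)&=(1-p_k)\,\mathbb EF(\mathcal B)+p_k\,\mathbb EF(\mathcal B\cup\{k\})\\
&\le\left[1+p_k\left(e^{c/\sqrt m}-1\right)\right]\Pr(Y_{-k}\in\mathcal S)+p_k\left(\delta_\ell+\delta'/2\right),
\end{aligned}
$$

and $p_k\le p\le1$ gives the claim. $\blacksquare$
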